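# Changing confounders reveal causal structure: exact limits and optimal rates for causal discovery in multiple models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal system can show different dependencies in different experiments, because the hidden confounders around it differ. Claassen and Heskes showed that such differences can reveal causal relations. In simulations they found that random confounding first helps discovery and then hinders it. We determine how much can be learned in this way, and how fast.

For systems with arbitrary hidden variables in which every variable is non-adjacent to some other variable without observed causes, we characterize all graphs that can explain the independence models from all contexts. Every true absence of a causal relation is entailed, so the full ancestral structure is identifiable. A causal relation is itself entailed exactly when it is a directed path in the inducing path graph. If a system on $n$ variables has no confounders of its own, all its causal relations are entailed whenever its degree is below $n/2$, and this threshold is sharp.

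A polynomial-time algorithm attains these limits. On two broad classes of systems it needs $O(\log n/(q^s(1-q)))$ experiments with random contexts. Here $q$ is the probability that the context leaves a given variable unconfounded, and $s$ measures internal confounding. We prove a matching lower bound for $q^s\ge n^{-1/2}$. No interventions, invariant mechanisms or parametric forms are assumed.

## 1 Introduction

The conditional independencies in a single data set determine a causal structure only up to Markov equivalence [1, 2]. Often, however, a system has been studied many times under different circumstances. Claassen and Heskes [3] modeled this as a fixed causal graph exposed to a different set of hidden common causes, its *context*, in each experiment. Their MCI-algorithm soundly derives causal relations that follow from none of the experiments alone. In their simulations, more models revealed more relations, and added random context improved detection until it swamped the system. This leaves two basic questions. Where does the improvement end? And how many experiments does it take to get there?

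Methods for combining overlapping or interventional data sets [4, 5, 6] search for the structures compatible with a given input. Such inference can be hard: complete orientation is NP-hard already for one model with background knowledge [7]. These results do not say what changing contexts can ultimately reveal.

Guarantees that go beyond Markov equivalence usually draw on other resources. Logarithmically many designed interventions identify a causally sufficient system [8]. Methods for unknown interventions or distribution shifts compare data sets and exploit the mechanisms that remain unchanged [9, 10, 11]. With invariant invertible mechanisms and no hidden confounders, two auxiliary environments can suffice [12]. Closest in spirit is the work of Chang and Taskin [13], who show that heterogeneity among DAGs with a common causal order can improve identifiability. In the setting of [3] only the graph of the system is shared. Every mechanism may change, and the confounders are hidden and unknown.

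In this article we show that this weak invariance is enough to recover the entire ancestral structure under a mild graphical condition. We also determine exactly which causal relations can be proved from the models. For random contexts we find the optimal number of experiments up to a constant factor, which gives a rigorous counterpart to the rise and fall observed in [3].

Section 2 introduces terminology, and section 3 the model. Section 4 characterizes what all contexts together reveal. Section 5 gives an algorithm that reaches this limit. Section 6 treats systems without internal confounders, and section 7 random contexts. All proofs are in the appendix.

## 2 Graphical model preliminaries

An *acyclic directed mixed graph* (ADMG) $\mathcal H$ has directed and bidirected edges, and no directed cycle. A pair of nodes may carry both types of edge. We write $pa(\mathbf T)$ and $an(\mathbf T)$ for the parents and ancestors of a set $\mathbf T$, with $\mathbf T\subseteq an(\mathbf T)$. A *root* is a node without parents. For distinct nodes, $X\Rightarrow Y$ means that there is a directed path from $X$ to $Y$, and $X\not\Rightarrow Y$ that there is none.

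The independencies of $\mathcal H$ are given by $m$-separation. They are shared by its maximal ancestral graph (MAG), which has the same ancestral relations [14], and are represented by the complete partial ancestral graph (CPAG) $\mathcal P(\mathcal H)$ [2]. Two nodes are *adjacent* if no set $m$-separates them, and degrees refer to this adjacency. A triple $\langle Y,X,W\rangle$ is *unshielded* if $X$ is adjacent to $Y$ and $W$, while these two are not adjacent.

A *district within* a set $\mathbf A$ is a connected component of the bidirected edges between nodes of $\mathbf A$.

**Definition 1.** A set $\mathbf C$ *touches* the nodes in $\mathbf C\cup pa(\mathbf C)$. A nonempty set $\mathbf T$ is *bound* if some district within $an(\mathbf T)$ touches all of $\mathbf T$. The *ancestral district* $\Delta(Y)$ is the district of $Y$ within $an(Y)$.

The bound sets are the parametrizing sets of Hu and Evans [15]. We use the following known facts.

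- **(F1)** Two ADMGs have the same $m$-separations iff they have the same bound sets [15, Thm. 3.8].
- **(F2)** Two nodes are adjacent iff they form a bound set [15, Props. 3.4 and 3.6].
- **(F3)** An unshielded triple $\langle Y,X,W\rangle$ is a collider in $\mathcal P(\mathcal H)$ iff $X\notin an(\{Y,W\})$ [14, 2].

A node without children in $an(\mathbf T)$ is touched only by its own district there. So (F2) gives:

- **(F4)** If $Y\notin an(X)$, then $X$ and $Y$ are adjacent iff the district of $Y$ within $an(\{X,Y\})$ touches $X$. In particular, a proper ancestor of $Y$ is adjacent to $Y$ iff $\Delta(Y)$ touches it.

**Lemma 1.** Let $W\ne Y$. If some $Z\in\Delta(W)$ is adjacent to $Y$ and $Z\notin an(Y)$, then $W$ is adjacent to $Y$.

## 3 Modeling the experiments

We use the model of [3]. The system is a causal DAG over a set $\mathbf V$ of $n$ observed variables and any number of hidden ones. A context adds independent hidden nodes with arrows into the system. Each experiment has a distribution that is Markov and faithful to the resulting DAG. There is no selection bias, no link is blocked, and the independencies among $\mathbf V$ are known. Nothing else connects the distributions of different experiments.

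Latent projection onto $\mathbf V$ turns the system into an ADMG $\mathcal G$ with the same causal relations and separations among $\mathbf V$ [16]. A context only adds bidirected edges to this projection, and any set $B$ of such edges arises from some context. We therefore call $\mathcal G$ the system and $B$ the context. The experiment yields the *model* $\mathcal P(\mathcal G+B)$, and $B$ itself is not revealed.

**Definition 2.** A DAG $\mathcal D$ on $\mathbf V$ *explains* a collection of models if each of them equals $\mathcal P(\mathcal D+B')$ for some context $B'$, which may differ between models. A relation is *entailed* by the collection if it holds in every explanation.

Restricting explanations to DAGs loses nothing, since the bidirected edges of a candidate system can be moved into its contexts. The entailed relations are thus exactly those that a sound method may report.

## 4 Causal relations from all contexts

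Two DAGs derived from $\mathcal G$ determine the answer:

$$\mathcal D_{\rm mag}=\{X\to Y:\ X\neq Y,\ \Delta(Y)\text{ touches }X\},$$

$$\mathcal D_{\rm ipg}=\{X\to Y:\ X\in pa(\Delta(Y))\setminus\Delta(Y)\}.$$

The first is the directed part of the MAG [15, Lemma 3.7], and has the same causal relations as $\mathcal G$. The second is the directed part of the inducing path graph [1, Ch. 6].

**Definition 3.** An *anchor* of $Y$ is a root $W\neq Y$ of $\mathcal G$ that is not adjacent to $Y$. The system is *anchored* if every node has an anchor.

A system of maximum degree $d$ is anchored as soon as it has $d+2$ roots. *Every* system becomes anchored if one unrelated variable, also exposed to the contexts, is measured with it. The analyst need not know which variables are anchors. Some condition is necessary, since no context can orient the two-node system $X\to Y$.

**Theorem 1.** Let $\mathcal G$ be any system, and let $\mathcal D$ be a DAG such that

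1. $\mathcal D\subseteq\mathcal D_{\rm mag}$, and
2. for every edge $X\to Y$ of $\mathcal D_{\rm ipg}$, there is a directed path from $X$ to $Y$ in $\mathcal D$ whose second node lies in $\Delta(Y)$.

Then $\mathcal D$ explains the models of $\mathcal G$ in all contexts. If $\mathcal G$ is anchored, no other DAG does.

Both $\mathcal D_{\rm ipg}$ and $\mathcal D_{\rm mag}$ satisfy the two conditions. This gives the following consequences at once.

**Corollary 1.** For any system, no collection of experiments entails $X\Rightarrow Y$ unless this relation holds in $\mathcal D_{\rm ipg}$. For an anchored system and the models from all contexts:

1. $X\Rightarrow Y$ is entailed iff it holds in $\mathcal D_{\rm ipg}$.
2. $X\not\Rightarrow Y$ is entailed iff it is true. In particular, two anchored systems with the same set of models have the same causal relations.
3. If no bidirected edge of $\mathcal G$ joins a node to one of its ancestors, the directed part of $\mathcal G$ is the only explanation.

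The first sentence also covers experiments that measure only part of $\mathbf V$, as these carry less information.

As an example, take $X\to Y$ with an isolated node $W$. The empty context shows that $X\not\Rightarrow W$. The context $X\leftrightarrow W$ makes $\langle Y,X,W\rangle$ an unshielded noncollider, so together the two entail $X\Rightarrow Y$. Now give the system its own confounder $X\leftrightarrow Y$. Then $\mathcal D_{\rm ipg}$ is empty, and all models can be explained without any causal link. Still, the context $Y\leftrightarrow W$ refutes $Y\Rightarrow X$, and no context ever refutes $X\Rightarrow Y$. So the relation is *identified*, as one that survives every experiment, but it is not *entailed*.

## 5 The elimination algorithm

The algorithm maintains a set $\Pi$ of directed edges that may still occur in an explanation.

**Definition 4.** Let $\langle Y,X,W\rangle$ be an unshielded noncollider in a model $\mathcal P_i$. A *substitute* for it is a node $Z$ such that

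- $X\to Z\in\Pi$, and either $Z=W$ or $\Pi$ contains a directed path from $Z$ to $W$;
- in $\mathcal P_i$, the node $Z$ is equal or adjacent to $W$, and is neither equal nor adjacent to $Y$.

```
Input : CPAGs P_1, ..., P_k over V
Output: possible edges Π, causal relations
1: Π ← all directed edges over V
2: delete X→Y if X, Y are non-adjacent in some P_i             ▷ Rule (1)
3: delete X→Y if some P_i has an unshielded collider <Y,X,W>   ▷ Rule (2)
4: repeat
5:    for all unshielded noncolliders <Y,X,W> in all P_i do
6:       if there is no substitute: record X⇒Y, delete Y→X     ▷ Rule (3)
7: until nothing changes
8: report the transitive closure of the recorded relations
9: report X⇏Y whenever Π has no directed path from X to Y
```

**Algorithm 1:** Elimination over multiple models

Rules (1) and (2) are classical [1] and are used in [3]. When $X\not\Rightarrow W$ has been established there is no substitute, and rule (3) reduces to the reasoning of Cooper [17] and of [3, Lemma 1]. The new rule also works when $W$ is an effect of $X$, which is essential in section 6.

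Deleting edges never creates a substitute, so the order of the steps is immaterial. There are $O(n^2)$ rounds, each taking $O(kn^4)$ time.

For $X\notin\Delta(Y)$, call a context a *probe* for $(X,Y)$ if it has no edge at a node of $\Delta(Y)$, and $X$ either is an anchor of $Y$ or is joined to one by the context. In an anchored system, every such pair has a probe with at most one edge. The anchor acts as an instrument for $X$, much like an intervention node in [9, 10], except that its role is unknown to the analyst.

**Theorem 2.**

1. For any input, every explanation is contained in $\Pi$, and every reported relation is entailed.
2. If $\mathcal G$ is anchored and the experiments include a probe for every pair $(X,Y)$ with $X\notin\Delta(Y)$, then $\Pi=\mathcal D_{\rm mag}$, and the reported causal relations are exactly those of $\mathcal D_{\rm ipg}$.
3. Let $\mathcal G$ be any system of maximum degree $d$, and let the experiments include all contexts with two edges. Then for all but at most $d+2$ nodes $X$, every true relation $X\not\Rightarrow Y$ is reported.

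So single confounders already attain the limit in corollary 1. Without anchors, the effects of all but $d+2$ variables are still identified.

## 6 Systems without internal confounders

When $\mathcal G$ is a DAG, anchors can be replaced by a condition on the skeleton alone. The analyst need not know that $\mathcal G$ is a DAG, or which experiment is free of confounding. Call an edge *dominating* if every other node is adjacent to at least one of its endpoints.

**Theorem 3.** If $\mathcal G$ is a DAG without a dominating edge, then its models in all contexts entail all its causal and non-causal relations. On this input, Algorithm 1 reports them and returns $\Pi=\mathcal G$. In particular, this holds for every DAG of maximum degree below $n/2$. For every even $n$ there is a DAG of degree $n/2$ for which no causal relation is entailed.

The theorem covers systems with a single root, such as a directed path on five or more nodes. It also covers dense ones. If each edge compatible with a fixed order is included independently with probability $1/2$, a dominating edge exists with probability at most $n^2(3/4)^{n-2}$.

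## 7 Random contexts

Contexts are usually not chosen by the analyst. Suppose that each experiment confounds each pair of variables independently with probability $p\in(0,1)$, and that the experiments are independent. The probability that the context has no edge at a given variable is

$$q=(1-p)^{n-1}.$$

We consider two classes of systems.

- $\mathcal A_s$: systems in which every node $Y$ has $|\Delta(Y)|\le s$ and at least $n/8$ anchors.
- $\mathcal S$: all DAGs with $n\ge32$ nodes and maximum degree at most $\sqrt n/4$. For this class put $s=1$.

**Theorem 4.** Let $\mathcal G$ belong to $\mathcal A_s$ or $\mathcal S$, and let the number of experiments satisfy

$$k\ \ge\ \frac{8\ln(n^2/\varepsilon)}{q^s(1-q)}.$$

With probability at least $1-\varepsilon$, Algorithm 1 returns $\Pi=\mathcal D_{\rm mag}$ and reports all causal relations of $\mathcal D_{\rm ipg}$. For $\mathcal G\in\mathcal S$, both graphs equal $\mathcal G$.

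The algorithm knows neither $p$ nor $s$, and its reports remain valid if the contexts are not random at all. Up to a constant, no method needs fewer experiments.

**Theorem 5.** For every $s\geq1$ there is a $c>0$ with the following property. Let $p=p(n)$ satisfy $q^s\ge n^{-1/2}$, and let

$$k\ \le\ \frac{c\ln n}{q^s(1-q)}.$$

For large $n$ there is a family of bounded-degree systems in $\mathcal A_s$, also in $\mathcal S$ when $s=1$, with the following property. If $\mathcal G$ is drawn uniformly from the family, every procedure based on the $k$ models recovers its causal relations with probability $o(1)$. This holds even if the contexts are revealed.

For fixed $s$ and in this range, the optimal number of experiments is therefore

$$\Theta\!\left(\frac{\log n}{q^s(1-q)}\right).$$

Put $\mu=\ln(1/q)$, which is approximately the mean number of context confounders per variable. Weak contexts need order $(\log n)/\mu$ experiments, so more confounding helps. Strong contexts need order $e^{s\mu}\log n$, so more confounding hurts, at an exponential rate set by the size of the ancestral districts. With a constant number of confounders per variable, order $\log n$ experiments suffice.

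## 8 Conclusion

We have shown that variation in hidden confounding can identify causal structure on its own. For anchored systems it determines all ancestral relations, and it entails exactly the causal relations in the inducing path graph. A polynomial-time algorithm reaches this limit. On the classes of section 7 it uses an optimal number of random experiments, up to a constant, whenever $q^s\ge n^{-1/2}$.

The results concern exact independence models under faithfulness, and do not bound the sample size per experiment. Algorithm 1 is not claimed to be complete for an arbitrary finite collection of models. For unanchored systems outside theorem 3, we have the bounds in corollary 1 and theorem 2(3), but no exact characterization.

## Appendix - proofs

Primes on $an$ and $\Delta$ refer to a candidate explanation $\mathcal H'=\mathcal D+B'$. Adding a context changes no ancestral relation and removes no adjacency.

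### Lemma 1

By (F4), the district of $Z$ within $an(\{Z,Y\})$ touches $Y$. This district and $\Delta(W)$ share the node $Z$, and both lie in $an(\{W,Y\})$. So they belong to one district within that set, which touches both $W$ and $Y$. Apply (F2). $\square$

### Theorem 1, sufficiency

By condition 1, $an'(\mathbf T)\subseteq an(\mathbf T)$ for all $\mathbf T$. Here $\Delta$ is always taken in $\mathcal G$.

*Claim: for every $X\in an(Y)$ there is a $U\in an'(Y)$ with $X\in\Delta(U)$.*

Use induction on the length of a directed path from $X$ to $Y$ in $\mathcal G$. For $X=Y$ take $U=Y$. Otherwise let $X\to Z$ be the first edge, with $Z\in\Delta(U)$ and $U\in an'(Y)$. If $X\in\Delta(U)$ we are done. If not, then $X\to U\in\mathcal D_{\rm ipg}$. Condition 2 gives $X\in an'(U)\subseteq an'(Y)$, and $X$ itself will do.

Now let $\mathcal H=\mathcal G+B$. Let $B'$ join $U$ and $V$ whenever they lie in one district of $\mathcal H$ within $an(\{U,V\})$. By (F1) it suffices to show that $\mathcal H$ and $\mathcal H'=\mathcal D+B'$ have the same bound sets.

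Fix $\mathbf T$, and put $\mathbf A=an(\mathbf T)$ and $\mathbf A'=an'(\mathbf T)$. The claim gives a map $\rho:\mathbf A\to\mathbf A'$ with $X\in\Delta(\rho(X))$, which we take to be the identity on $\mathbf A'$. Each $X$ lies in the same district of $\mathcal H$ within $\mathbf A$ as $\rho(X)$.

*Districts.* If $X\leftrightarrow Z$ is an edge of $\mathcal H$ in $\mathbf A$, then $\rho(X)$ and $\rho(Z)$ are connected through $\Delta(\rho(X))\cup\Delta(\rho(Z))$. So they are equal or joined in $B'$. Conversely, two nodes of $\mathbf A'$ joined in $B'$ lie in one district of $\mathcal H$ within $\mathbf A$. Hence the districts of $\mathcal H'$ within $\mathbf A'$ are exactly the sets $\mathbf C\cap\mathbf A'$, where $\mathbf C$ is a district of $\mathcal H$ within $\mathbf A$.

*Parents.* Let $X\in\mathbf A'\setminus\mathbf C$. If $X\to Z$ in $\mathcal G$ with $Z\in\mathbf C$, then $X\notin\Delta(\rho(Z))$, because this set lies in $\mathbf C$. So $X\to\rho(Z)\in\mathcal D_{\rm ipg}$. By condition 2, $X$ has a child in $\mathcal D$ that lies in

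$$\Delta(\rho(Z))\cap an'(\rho(Z))\subseteq\mathbf C\cap\mathbf A'.$$

Conversely, if $X\to U$ in $\mathcal D$ with $U\in\mathbf C\cap\mathbf A'$, then by condition 1 the set $\Delta(U)\subseteq\mathbf C$ touches $X$ in $\mathcal G$.

So $\mathbf C$ touches a node of $\mathbf A'$ in $\mathcal H$ iff $\mathbf C\cap\mathbf A'$ touches it in $\mathcal H'$. Since $\mathbf T\subseteq\mathbf A'$, the set $\mathbf T$ is bound in one graph iff it is bound in the other. $\square$

### Theorem 2

(1) Let $\mathcal D$ be an explanation. We show that each step preserves $\mathcal D\subseteq\Pi$ and records only relations of $\mathcal D$. For rule (1), an edge of $\mathcal D$ makes its endpoints adjacent in every context. Rule (2) follows from (F3).

For rule (3), let $\langle Y,X,W\rangle$ be an unshielded noncollider in $\mathcal P(\mathcal D+B')$, and suppose $X\notin an'(Y)$. We exhibit a substitute. By (F3), $X\in an'(W)$, so $\Delta'(W)$ touches $X$ by (F4). Lemma 1 excludes $X\in\Delta'(W)$. Hence $\mathcal D$ has an edge $X\to Z$ with $Z\in\Delta'(W)$.

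This $Z$ is an ancestor of $W$ in $\mathcal D\subseteq\Pi$, and it is equal or adjacent to $W$. Also $Z\notin an'(Y)$, since $X\notin an'(Y)$. So $Z\ne Y$, and by lemma 1 it is not adjacent to $Y$. Thus $Z$ is a substitute. If there is none, then $X\Rightarrow Y$ in $\mathcal D$, and $Y\to X\notin\mathcal D$ by acyclicity.

(2) Consider a probe for $(X,Y)$, with anchor $W$. In $\mathcal G$, the district of $Y$ within $an(\{Y,W\})=an(Y)\cup\{W\}$ does not touch $W$, by (F4). So it equals $\Delta(Y)$. The probe adds no edge at this set. In the experiment, therefore, $\Delta(Y)$ is unchanged and $W$ is still not adjacent to $Y$.

Let $X\to Y\notin\mathcal D_{\rm mag}$. Then $X\notin\Delta(Y)$, so there is a probe for $(X,Y)$. If $X$ and $Y$ are not adjacent in that experiment, rule (1) deletes the edge. If they are adjacent, then $X\neq W$, and $X\notin an(Y)$ by (F4). So $\langle Y,X,W\rangle$ is an unshielded collider, and rule (2) deletes the edge. Hence $\Pi\subseteq\mathcal D_{\rm mag}$. In particular, no edge of $\Pi$ enters a root.

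Let $X\to Y\in\mathcal D_{\rm ipg}$. Then $X$ is an ancestor of $Y$ and adjacent to it. In a probe for $(X,Y)$, the triple $\langle Y,X,W\rangle$ is therefore an unshielded noncollider. It has no substitute, since no edge of $\Pi$ enters $W$. So $X\Rightarrow Y$ is recorded.

Finally, $\mathcal D_{\rm mag}$ and $\mathcal D_{\rm ipg}$ are explanations, by the sufficiency part of theorem 1. By (1), no further edge is deleted and no further causal relation is reported.

(3) Assume $n>d+2$, and let $\mathbf R$ be the first $d+2$ nodes in a topological order. Let $X\notin\mathbf R$ and $X\notin an(Y)$. Some $W\in\mathbf R$ is neither equal nor adjacent to $Y$, and $X\notin an(\{Y,W\})$.

The context $\{X\leftrightarrow Y,\ X\leftrightarrow W\}$ changes nothing within $an(\{Y,W\})$. So it makes $\langle Y,X,W\rangle$ an unshielded collider, and $X\to Y$ is deleted. Every remaining edge out of a node outside $\mathbf R$ thus leads to a true descendant, which is again outside $\mathbf R$. The same then holds for directed paths. $\square$

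### Theorem 1, necessity

Let $\mathcal G$ be anchored, and let $\mathcal D$ explain all its models. Theorem 2 gives condition 1. It also gives $X\in an'(Y)$ for every $X\to Y\in\mathcal D_{\rm ipg}$.

Fix such an edge and an anchor $W$ of $Y$. Let $B$ join $W$ to every other node outside $\Delta(Y)$. This is a probe for $(X,Y)$, so $W$ is not adjacent to $Y$ in $\mathcal G+B$. Let $\mathcal D+B'$ have the same model.

Suppose that $Z\in\Delta'(Y)\setminus\Delta(Y)$. Then $Z$ is adjacent to $Y$, so $Z\ne W$. It is adjacent to $W$ by the choice of $B$, and $Z\notin an'(W)=\{W\}$. Lemma 1 then makes $Y$ adjacent to $W$, a contradiction. So $\Delta'(Y)\subseteq\Delta(Y)$.

By (F4), $\Delta'(Y)$ touches $X$, and it does not contain $X$. So $X$ has a child in $\mathcal D$ that lies in $\Delta'(Y)\subseteq\Delta(Y)\cap an'(Y)$. This is condition 2. $\square$

### Theorem 3

The empty context and rule (1) restrict $\Pi$ to pairs adjacent in $\mathcal G$. For each edge $X\to Y$, choose a third node $W$ adjacent to neither endpoint.

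If $W\notin an(Y)$, use the context with $X\leftrightarrow W$ and with $Y\leftrightarrow Z$ for all $Z\notin\{X,Y,W\}$. The district $\{X,W\}$ does not touch $Y$, so $\langle Y,X,W\rangle$ is an unshielded noncollider by (F4) and (F3). As $W$ is the only node not adjacent to $Y$, only $W$ could be a substitute. But $X\to W\notin\Pi$. So rule (3) records $X\Rightarrow Y$ and deletes $Y\to X$.

If $W\in an(Y)$, then $Y\notin an(\{X,W\})$. The context $\{Y\leftrightarrow W\}$ makes $\langle X,Y,W\rangle$ an unshielded collider, and rule (2) deletes $Y\to X$.

Hence $\Pi=\mathcal G$. It remains to record $X\Rightarrow Y$ in the second case, and it suffices to do so when $X\to Y$ is the only directed path from $X$ to $Y$. Then $X\not\Rightarrow W$. In the context $\{X\leftrightarrow W\}$ the district of $Y$ is $\{Y\}$, so $\langle Y,X,W\rangle$ is an unshielded noncollider. It has no substitute, since $\Pi$ has no path from $X$ to $W$.

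The degrees of the endpoints of a dominating edge sum to at least $n$. This gives the statement on degrees below $n/2$.

*Sharpness.* Split $\mathbf V$ into halves $\mathbf L$ and $\mathbf R$, and let $\mathcal G$ have all edges from $\mathbf L$ to $\mathbf R$. Fix $Y\in\mathbf R$, and obtain $\mathcal D$ by deleting all edges into $Y$. Given $B$, let $B'$ contain

- the edges of $B$ inside $\mathbf L$,
- all bidirected edges between $Y$ and $\mathbf L$,
- the edge $U\leftrightarrow V$ for all $U,V\in\mathbf R$ that are connected by $B$ within $\mathbf L\cup\{U,V\}$.

A subset of $\mathbf L$ is bound in $\mathcal G+B$ iff it is bound in $\mathcal D+B'$, as the graphs agree on $\mathbf L$. Now let $\mathbf T_R=\mathbf T\cap\mathbf R$ be nonempty. In $\mathcal G+B$, the set $\mathbf T$ is bound iff $\mathbf T_R$ lies in one district within $\mathbf L\cup\mathbf T_R$. This holds iff the edges of $B'$ inside $\mathbf T_R$ connect it.

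The same criterion holds in $\mathcal D+B'$. If $\mathbf T_R=\{Y\}$, then $\mathbf T$ is a single district and is bound. Otherwise a district containing $\mathbf T_R$ touches all of $\mathbf L$. Moreover, $\mathbf L$ provides no new connection between nodes of $\mathbf T_R$, because $B'$ attaches it only to $Y$.

By (F1), $\mathcal D$ explains all models. Since $Y$ was arbitrary, no causal relation is entailed. $\square$

### Theorem 4

We list at most $n^2$ events, each of probability at least $q^s(1-q)/8$ per experiment, such that the algorithm succeeds if each occurs at least once. The failure probability is then at most $n^2e^{-kq^s(1-q)/8}\le\varepsilon$.

A node is joined to at least one of $n/8$ or more given other nodes with probability at least

$$1-(1-p)^{n/8}\ \ge\ 1-q^{1/8}\ \ge\ (1-q)/8. \tag{1}$$

**The class $\mathcal A_s$.** Let $X\notin\Delta(Y)$. The context has no edge at $\Delta(Y)$ with probability at least $q^s$. The edges from $X$ to anchors of $Y$ are independent of this event. By (1), the context is a probe for $(X,Y)$ with the required probability. Apply theorem 2(2).

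**The class $\mathcal S$.** Let $d$ be the maximum degree, so $d\le d^2\le n/16$. Given a topological order, call the first $\lfloor n/4\rfloor$ nodes *early*. Call the following nodes, up to position $\lfloor n/2\rfloor$, *middle*. Since $n\ge32$, we have $\lfloor n/4\rfloor-1-d\ge n/8$.

*Step 1: non-adjacent pairs.* With probability $q$, the later node of such a pair has no context edge. The pair then stays non-adjacent by (F4). So rule (1) restricts $\Pi$ to pairs adjacent in $\mathcal G$.

*Step 2: edges $X\to Y$ with $Y$ not early.* At least $n/8$ early nodes are neither equal nor adjacent to $X$. Require that $Y$ is joined to one of them, and let $W$ be the first such node. Require also that the later of $X$ and $W$ has no context edge, except possibly to $Y$.

The second requirement involves no pair containing $Y$, so by (1) both hold with probability at least $q(1-q)/8$. Since $Y\notin an(\{X,W\})$, the triple $\langle X,Y,W\rangle$ is then an unshielded collider, and $Y\to X$ is deleted.

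After this step, any edge of $\Pi$ that goes against the order joins two early nodes. So every other node with a path in $\Pi$ to a middle node $W$ precedes $W$.

*Step 3: edges $X\to Y$ with $Y$ early.* At least $n/4-1-d^2\ge n/8$ middle nodes $W$ have distance at least three from $X$ in the skeleton of $\mathcal G$. For such a $W$, at position $j$, consider the event that $X\leftrightarrow W$ is present and is the only context edge at $X$ or $W$ among the first $j$ nodes. Its probability is $p(1-p)^{2j-4}\ge pq$. These events are disjoint, so one of them occurs with probability at least $npq/8\ge q(1-q)/8$.

In that experiment, (F4) shows that every node that precedes $W$ and is adjacent to it lies in $\{X\}\cup pa(X)\cup pa(W)$. So $\langle Y,X,W\rangle$ is an unshielded noncollider.

A substitute $Z$ would be a neighbor of $X$ in $\mathcal G$, hence neither $W$ nor a parent of $W$. It would also precede $W$ and be adjacent to it in the model. So $Z\in pa(X)$, while $X\to Z\in\Pi$. Treat the edges in order of the position of their tails. Then $Z\to X$ has already been treated and $X\to Z$ has been deleted, so there is no substitute. Rule (3) records $X\Rightarrow Y$ and deletes $Y\to X$. Now $\Pi=\mathcal G$.

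*Step 4: causal relations.* Let $X\to Y$ be the only directed path from $X$ to $Y$. Choose a new topological order that starts with the non-descendants of $X$, followed by $X$ and then $Y$.

If $Y$ is early in this order, use the event of step 3 for this order. That argument applies because $\Pi=\mathcal G$.

Otherwise, at least $n/8$ non-descendants of $X$ are not adjacent to $Y$. With probability at least $q(1-q)/8$, the node $Y$ has no context edge and $X$ is joined to one such node $W$. Then $\langle Y,X,W\rangle$ is an unshielded noncollider, and $\Pi$ has no path from $X$ to $W$. In both cases $X\Rightarrow Y$ is recorded.

We used one event per non-adjacent pair and at most two per edge. $\square$

### Theorem 5

Each family has $m$ pairs $\{X_j,Y_j\}$, and each pair is oriented $X_j\to Y_j$ or $Y_j\to X_j$ by an independent fair coin. We construct a set $J$ of pairs, depending only on the contexts, whose orientations affect none of the $k$ models. The success probability is then at most $\mathbb E\,2^{-|J|}$, so it suffices to show that $|J|\to\infty$ in probability. Let $q_0\le1/16$ be a sufficiently small constant depending on $s$.

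**Weak contexts: $q\ge q_0$.** Take $m=\lfloor n/2\rfloor$ disjoint pairs and no other edges. These systems belong to the stated classes. Let $J$ consist of the pairs that no context joins to any other node. Their orientations affect no model.

Put $\pi=(1-p)^k$. Since $\ln(1/q)\le(1-q)/q$, choosing $c\le q_0^{s+1}/4$ gives

$$\Pr(j\in J)=\pi^{2(n-2)}\ge q^{2k}\ge n^{-1/2}.$$

For $i\ne j$, the probability that both lie in $J$ is $\pi^{-4}$ times the product of their probabilities, and $1\le\pi^{-4}\le n^{1/(n-1)}\to1$. Chebyshev's inequality gives $|J|\to\infty$ in probability.

**Strong contexts: $q<q_0$.** Here $p\le(\ln n)/n$ and $k=O(\sqrt n\ln n)$.

*The family.* Put $m=\lceil n^{1/5}\rceil$, $b=8s$, $h=\lceil n/4\rceil$ and $L=n-h-2sm$. The system has

- a chain $Z_1,\dots,Z_L$, with $Z_i\to Z_j$ whenever $0<j-i\le b$;
- roots $R_1,\dots,R_h$, where $R_i$ has children $Z_i,\dots,Z_{i+b-1}$;
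- the $m$ pairs, where pair $j$ has $2(s-1)$ private roots. These roots and $Z_{L-m+j}$ are parents of both $X_j$ and $Y_j$. Half of the private roots have a bidirected edge to $X_j$, and the other half to $Y_j$.

Degrees are bounded in terms of $s$. The sets $\Delta(X_j)$ and $\Delta(Y_j)$ have size $s$ and do not depend on the orientations. All other ancestral districts are singletons. So for large $n$ the family lies in the stated classes.

Call $R_1,\dots,R_h,Z_1,\dots,Z_{L-m}$ *upper*, and the other $(2s+1)m$ nodes *lower*. Every upper node is an ancestor of every $X_j$ and $Y_j$. Let $N$ be the number of upper nodes and put $\lambda=pN$. Both $e^{-\lambda}$ and $(1-p)^N$ equal $(1+o(1))q$. By the choice of $q_0$, we may assume that $\lambda$ exceeds any required constant depending on $s$.

*Components.* Consider one context. A *component* will mean a connected component of its edges between upper nodes. Let $\mathbf K$ be a largest one, and call the others *small*. We need two first-moment estimates of a standard type [18].

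First, let $\mathbf U(\mathbf S)$ be the union of the components meeting a set $\mathbf S$ of $r\ge1$ upper nodes. If it has $j\le N/2$ nodes, it contains a spanning forest rooted in $\mathbf S$ and has no context edge to the other upper nodes. This has probability at most

$$\binom N{j-r}(jp)^{j-r}e^{-\lambda j/2}\le\left(e\lambda e^{-\lambda/2}\right)^j.$$

Multiplying by $j$ and summing gives, for large $\lambda$,

$$\mathbb E\big[\,|\mathbf U(\mathbf S)|\cdot 1\{|\mathbf U(\mathbf S)|\le N/2\}\big]\le 2e^{-\lambda r/4}.\tag{2}$$

Second, put $t=1/(8sp)\le N/4$, and call the context *regular* if $|\mathbf K|>N-t$. Otherwise some union of components has size between $t$ and $N/2$. This has probability at most

$$\sum_{t\le j\le N/2}\binom Nje^{-\lambda j/2}\le\sum_{j\ge t}\left(8es\lambda e^{-\lambda/2}\right)^j\le2^{1-t}.$$

Since $t\ge n/(8s\ln n)$, all $k$ contexts are regular with probability $1-o(1)$.

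Call a context *clean* if it joins no two lower nodes to each other, or to the same component of size at most $N/2$. By (2), two given lower nodes violate this with probability at most $p+2p^2N$. Since $km^2p(1+2\lambda)=o(1)$, all contexts are clean with probability $1-o(1)$.

*Silent pairs.* Call an upper node *bare* if $\mathbf K$ does not touch it. Call a component *harmful* if it touches a bare node. Pair $j$ is *silent* in a context if each of $\Delta(X_j)$ and $\Delta(Y_j)$ has a context edge into $\mathbf K$, and neither has one into a harmful component.

We claim that in a regular, clean context, reversing a silent pair $\{X,Y\}$ preserves all bound sets, whatever the other orientations are. This is clear for a set $\mathbf T$ that avoids the pair, since $an(\mathbf T)$ then avoids it too.

Otherwise put $\mathbf F=an(\mathbf T)\cap\{X,Y\}$ and $\mathbf A=an(\mathbf T)\setminus\{X,Y\}$. The set $\mathbf A$ does not depend on the orientation of the pair. It contains all upper nodes and the pair's private roots. Let $\mathbf K^*$ be the district within $\mathbf A$ that contains $\mathbf K$. By silence, each node of $\mathbf F$ has a bidirected edge into $\mathbf K^*$.

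Some node of $\mathbf F\cap\mathbf T$ has no child in $an(\mathbf T)$. So the only district that can touch all of $\mathbf T$ is the one containing $\mathbf K^*\cup\mathbf F$. By cleanness, its remaining nodes are private roots of the pair, or lie in small components joined to $\Delta(X)\cup\Delta(Y)$. These components are not harmful, so they touch nothing that $\mathbf K$ does not touch.

Hence $\mathbf T$ is bound iff each node of $\mathbf T\setminus\{X,Y\}$ is touched by $\mathbf K^*$ or is a common parent of the pair. This does not depend on the orientation, which proves the claim.

If all contexts are regular and clean, let $J$ be the set of pairs that are silent in all of them. Otherwise let $J$ be empty. By the claim and (F1), the orientations in $J$ affect no model.

*Counting silent pairs.* Let $M$ be the number of nodes in harmful components if the context is regular, and $0$ otherwise. Then $M\le t$. For a bare node $Z$, the components that touch it form $\mathbf U(\mathbf S)$, where $\mathbf S$ consists of $Z$ and its upper children. This union avoids $\mathbf K$. All but $b$ upper nodes have $b$ upper children, so (2) gives

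$$p\,\mathbb EM\le2\lambda e^{-2s\lambda}+2bp=O(q^s).$$

Given the upper edges of a regular context, different pairs are silent independently. For large $n$, each fails to be silent with probability at most

$$2(1-p)^{s(N-t)}+2spM\ \le\ g:=4q^s+2spM\ \le\ \tfrac12.$$

The values $g_1,\dots,g_k$ in the $k$ experiments are independent, and each has mean $O(q^s)$. For small enough $c$, their sum has mean at most $(\ln n)/40$, and its variance is at most its mean. By Chebyshev's inequality, the sum is at most $(\ln n)/20$ with probability $1-o(1)$.

Condition on upper edges for which this bound holds and all contexts are regular. Each pair is then silent in all experiments, independently of the other pairs, with probability at least

$$\prod_i(1-g_i)\ \ge\ \exp\Big(-2\sum_ig_i\Big)\ \ge\ n^{-1/10}.$$

Since $mn^{-1/10}\to\infty$ and all contexts are clean with probability $1-o(1)$, we get $|J|\to\infty$ in probability. $\square$
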